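\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,total={6.3in,9.2in}]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bx}{\mathbf x}
\newcommand{\tu}{\tilde u}
\DeclareMathOperator{\sgn}{sgn}

\title{Competition versus Cooperation among Symmetric Leaders: Sharp Comparison Conditions in a Scalar Mean Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

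\begin{document}
\maketitle

\begin{abstract}
This article studies whether a mean field of followers is better off when its leaders compete or when they cooperate. The model is scalar and linear-quadratic, the leaders are symmetric and unaffected by the followers, and the couplings obey sign conditions. For two leaders, Chu, Ng, Yam and Zheng gave a threshold rule under three further technical assumptions. We replace these assumptions by a condition on the follower alone. It is necessary and sufficient for the rule to hold up to a given horizon for all such leaders, when their own drift may depend on time. Any number of leaders on a vertex-transitive network is allowed. On an explicit range of mean field and terminal coefficients, the validity of the rule on every horizon reduces to a single algebraic inequality. We also show by a counterexample that one of the two alternative hypotheses of the earlier theorem is insufficient, and we prove a corrected version of it.
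\end{abstract}

\section{Introduction}

Mean field games describe large populations in which each agent reacts to the others only through their aggregate behaviour; see the monographs of Bensoussan et al.\ \cite{BFY} and Carmona and Delarue \cite{CD}. Many such populations, for example voters or small firms, are steered by a few large players. Bensoussan et al.\ \cite{BCY} modelled one such leader as a dominating player, and Wang et al.\ \cite{WXZL} constructed open-loop and feedback solutions in the linear-quadratic case. Several leaders appear in Vasal \cite{V} and, with finitely many followers, in Si and Shi \cite{SS}. The price of anarchy, studied by Ba\c{s}ar and Zhu \cite{BZ} and Carmona et al.\ \cite{CGT}, measures what competition costs the competitors themselves.

Chu, Ng, Yam and Zheng \cite{CNYZ} asked what competition between two leaders costs the \emph{followers}. Their main result, \cite[Theorem 4.2]{CNYZ}, concerns a scalar model with symmetric leaders who are unaffected by the followers. Under sign conditions on the couplings, it says that the followers' preference is decided by comparing a product of initial means with a threshold. It requires two well-posedness assumptions and a third assumption whose main part is one of two alternatives: a strongly negative mean field drift (Condition 4) there), or self-decaying dynamics or a short horizon (Condition 5)). Apart from the small-perturbation extension in the same paper, we know of no stronger result on this question.

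In this article, we keep the scalar structure, the one-way influence and the sign conditions, and we determine when the threshold rule holds.
\begin{enumerate}[label=\arabic*)]
\item Both well-posedness assumptions can be dropped, and the two leaders can be replaced by $n$ leaders on a sufficiently regular network (Theorems \ref{thm:follower} and \ref{thm:leaders}).
\item The rule holds up to a given horizon for all such leaders, with time-dependent own drift allowed, exactly when two explicit functions of the follower's coefficients satisfy a positivity condition (Theorem \ref{thm:exact}).
\item The criterion yields elementary sufficient conditions that strictly contain Condition 4) (Theorem \ref{thm:suff}). On the parameter range of Theorem \ref{thm:sharp}, the rule holds for all leaders and horizons if and only if the single inequality \eqref{eq:star} holds.
\item Condition 5) does not imply the rule (Proposition \ref{prop:counter}). Its self-decaying case does once the mean field coefficients have suitable signs (Theorem \ref{thm:suff}).
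\end{enumerate}

The reduction to Riccati and Lyapunov equations and the ordering of the leaders' gains follow \cite{CNYZ}. The new step is to regard the follower's cost as a quadratic form in the whole path of the leaders and to compute its kernel. For this we pair the backward Riccati equation with a forward one, a device familiar from two-filter smoothing \cite{FP}. The use of graph symmetry and spectra for the leaders is in the spirit of Lacker and Soret \cite{LS}.

Section \ref{sec:setting} sets up the games and Section \ref{sec:sol} solves them. Section \ref{sec:compare} contains the comparison theorems, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

Fix $T>0$ and $n\ge2$. Let $W^{(1)},\dots,W^{(n)},W_1$ be scalar Wiener processes and let $\eta\in\mathbb R^n$, $\eta_1\in\mathbb R$ be square-integrable, all mutually independent. Let $\mathcal F^0$ be the filtration generated by $\eta$ and the $W^{(i)}$, and $\mathcal F^1$ the one generated by $\eta_1$ and $W_1$.

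The leaders interact through a symmetric $n\times n$ matrix $\bM$ with nonnegative entries, zero diagonal and unit row sums, each of whose powers has constant diagonal. The normalized adjacency matrix of a vertex-transitive graph of positive degree is an example. The eigenvalues $\omega_1,\dots,\omega_n$ of $\bM$ lie in $[-1,1]$ and sum to zero. The leaders' state $\bx=(x^{(i)})$ starts at $\eta$, and
\begin{align*}
dx^{(i)}&=\big(a(t)x^{(i)}+b(\bM\bx)^{(i)}+Dv^{(i)}\big)dt+\sigma^{(i)}dW^{(i)},\\
J^{(i)}&=\E\Big[\int_0^T\!\Big(Q\big|(\bx-G\bM\bx)^{(i)}\big|^2+R|v^{(i)}|^2\Big)dt+\bar Q\big|(\bx-\bar G\bM\bx)^{(i)}(T)\big|^2\Big].
\end{align*}
Here $a$ is continuous and the other coefficients are constants, with $Q,R>0$, $\bar Q\ge0$, $D\ne0$ and $|G|,|\bar G|<1$. The controls are square-integrable and $\mathcal F^0$-progressive.

\begin{definition}[Nash and Pareto Games]
In the Nash game $\cN$, each $v^{(i)}$ minimizes $J^{(i)}$ given the other control processes. In the Pareto game $\cP$, the controls jointly minimize $\sum_iJ^{(i)}$.
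\end{definition}

Put $y=\sum_ix^{(i)}$, $y_0=y(0)$ and $\sigma^2=\sum_i(\sigma^{(i)})^2$. The representative follower starts at $\eta_1$ and chooses a square-integrable $\mathcal F^0\vee\mathcal F^1$-progressive control $v_1$, with
\begin{align*}
dx_1&=(A_1x_1+B_1z+C_1y+E_1v_1)dt+\sigma_1dW_1,\\
J_1&=\E\Big[\int_0^T\!\big(Q_1|x_1-F_1z-G_1y|^2+R_1v_1^2\big)dt+\bar Q_1|x_1-\bar F_1z-\bar G_1y|^2(T)\Big].
\end{align*}
The coefficients are constants, with $Q_1,R_1>0$, $\bar Q_1\ge0$, $E_1\ne0$ and $F_1,\bar F_1<1$. If $\bar Q_1=0$, we set $\bar F_1=F_1$ and $\bar G_1=0$. In a mean field equilibrium, $v_1$ is optimal given $(y,z)$ and $z(t)=\E[x_1(t)\mid\mathcal F^0_t]$. We write $J_1^\cI$ for the equilibrium cost when the leaders play $\cI\in\{\cN,\cP\}$. The following sign conditions are in force throughout.

\begin{assumption}\label{ass:sign}
\begin{enumerate}[label=\arabic*)]
\item The numbers $b,G,\bar Q\bar G$ are not all zero. The leaders are either \emph{aligned} ($b\ge0$ and $G,\bar G\le0$; set $\chi=1$) or \emph{in conflict} ($b\le0$ and $G,\bar G\ge0$; set $\chi=-1$).
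\item The numbers $C_1,G_1,\bar Q_1\bar G_1$ are not all zero, and $\varepsilon C_1\ge0$, $\varepsilon G_1\le0$, $\varepsilon\bar G_1\le0$ for some $\varepsilon\in\{1,-1\}$.
\item $\E[y_0^2]+\sigma^2>0$. (Otherwise $y\equiv0$ in both games and the two costs coincide.)
\end{enumerate}
\end{assumption}

\begin{definition}[Threshold Rule]
The \emph{threshold rule} holds for given leaders if there is $L>0$ such that, for every $\eta_1$,
\begin{equation}\label{eq:rule}
\sgn\big(J_1^\cN-J_1^\cP\big)=\chi\,\sgn\big(\varepsilon\,\E[\eta_1]\,\E[y_0]+L\big).
\end{equation}
The follower has the \emph{comparison property} at horizon $T$ if the rule holds for every choice of the leaders' data allowed above.
\end{definition}

\begin{remark}
After $x_\beta$ is replaced by $kx_\beta$, Model $\mathbf b_0$ of \cite{CNYZ} is the case $n=2$ with constant $a$, $b=kA_\beta$, $G=kG_\beta$ and $\bar G=k\bar G_\beta$. Then $y_0=\eta_\alpha+k\eta_\beta$, and the four statements of \cite[Theorem 4.2]{CNYZ} are \eqref{eq:rule} for the four values of $(\chi,\varepsilon)$.
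\end{remark}

\section{Constructions of Solutions}\label{sec:sol}

Replacing $x_1$ by $\varepsilon x_1$, we may take $\varepsilon=1$. We drop the subscript from $A_1,B_1,C_1,F_1,\bar F_1$ and set
\begin{gather*}
\beta=D^2/R,\qquad \beta_1=E_1^2/R_1,\qquad f=1-F,\qquad \bar f=1-\bar F,\\
(p,q,g)=\beta_1Q_1(f,-G_1,G_1^2),\qquad(\bar p,\bar q,\bar g)=\beta_1\bar Q_1(\bar f,-\bar G_1,\bar G_1^2),\\
\kappa=\sqrt{(A+B/2)^2+p},\qquad \pi=\kappa+A+B/2,\qquad\lambda=\kappa-A-B/2.
\end{gather*}
Thus $C,q,\bar q\ge0$ are not all zero, $\pi,\lambda>0$, $\pi-\lambda=2A+B$ and $\pi\lambda=p$.

\subsection{Optimal Control for the Follower}

The Riccati equation
\begin{equation}\label{eq:Pi}
-\Pi'=(\pi-\Pi)(\Pi+\lambda),\qquad\Pi(T)=\bar p,
\end{equation}
has a solution on $[0,T]$, which lies between $\bar p$ and $\pi$. Put $u=C\Pi+q$.

\begin{theorem}\label{thm:follower}
For every $T$ and all controls of the leaders, there is a unique mean field equilibrium. If $dy=m(t)y\,dt+\sum_i\sigma^{(i)}dW^{(i)}$ with $m$ deterministic and continuous, then $E_1\E[v_1\mid\mathcal F^0_t]=-(\Pi z+\gamma y)$, where
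\begin{equation}\label{eq:gamma}
-\gamma'=(A+m-\Pi)\gamma+u,\qquad\gamma(T)=\bar q.
\end{equation}
\end{theorem}

\subsection{Optimal Controls for the Leaders}

\begin{theorem}\label{thm:leaders}
For every $T$, each of the two games has a unique solution. In game $\cI$,
\[
dy=m^\cI(t)y\,dt+\sum_i\sigma^{(i)}dW^{(i)},
\]
where $m^\cI\le a+b$ is deterministic and continuous. Moreover, $\chi(m^\cN-m^\cP)>0$ on $[0,T)$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:sol}.

\section{Cooperation versus Competition}\label{sec:compare}

The results of this section are proved in Appendix \ref{app:compare}.

\subsection{Cost Functional of the Follower}

For $z_0\in\mathbb R$ and a bounded measurable deterministic path $y$, let $(z,\zeta)$ solve
\begin{equation}\label{eq:det}
\begin{aligned}
z'&=(A+B)z+Cy-\zeta,& z(0)&=z_0,\\
-\zeta'&=A\zeta+pz+qy,&\zeta(T)&=\bar pz(T)+\bar qy(T),
\end{aligned}
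\end{equation}
and define the nonnegative quadratic form
\begin{equation}\label{eq:form}
\mathcal J(z_0,y)=\int_0^T\!\big(fpz^2+2fqzy+gy^2+\zeta^2\big)dt+\big(\bar f\bar pz^2+2\bar f\bar qzy+\bar gy^2\big)(T).
\end{equation}
We describe it through two groups of functions. Backward in time, let
\[
-K'=2(A+B-\Pi)K+fp+\Pi^2,\quad K(T)=\bar f\bar p,\qquad h=\Pi-K,\qquad H=K-f\Pi.
\]
Forward in time, for $t>0$, let $Z(t)=e^{Bt/2}\sinh\kappa t$ and
\[
\Lambda(t)=\kappa\coth\kappa t-A-B/2,\qquad Y=F\Lambda-Bf,\qquad \hat H(t)=\frac1{Z(t)^2}\int_0^tZ^2\Lambda Y\,dr.
\]
The function $\Lambda$ solves $\Lambda'=(\lambda-\Lambda)(\Lambda+\pi)$ and decreases from $+\infty$ to $\lambda$. Put
\[
S=\Pi+\Lambda,\qquad\ell=C\Lambda-q,\qquad\Phi(s,t)=\exp\int_s^t(A-\Pi)\,dr.
\]
Let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Set $(\tu,w)=(u,CK+fq)$ on $[0,T)$ and $(\tu,w)(T)=(\bar q,\bar f\bar q)$. Finally, for $s\le t$, define
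\begin{align}
N(s,t)&=\tu(t)\int_s^te^{B(r-s)}h(r)\,dr+e^{B(t-s)}w(t),\label{eq:N}\\
\Psi(s,t)&=\ell(s)N(s,t)+\tu(t)\,\frac{u\hat H-\ell H}{S}(s)\qquad(s>0).\label{eq:Psi}
\end{align}
These functions depend only on $T$ and the follower's coefficients.

\begin{theorem}\label{thm:cost}
\begin{enumerate}[label=\arabic*)]
\item We have $\mathcal J(z_0,y)=K(0)z_0^2+2z_0k(y)+\cB(y,y)$, where
\begin{align*}
k(y)&=\int\Phi(0,t)N(0,t)y(t)\,\mu(dt),\\
\cB(y,\tilde y)&=g\int_0^Ty\tilde y\,dt+c_Ty(T)\tilde y(T)\\
&\quad+\int_0^T\!\!\int_{(s,T]}\frac{\Phi(s,t)\Psi(s,t)}{S(s)}\big(y(s)\tilde y(t)+\tilde y(s)y(t)\big)\mu(dt)\,ds,
\end{align*}
and $c_T=\mathcal J(0,\mathbf 1_{\{T\}})\ge0$.
\item Let $K_{12}^\cI(t)$ and $K_{11}^\cI(t)$ be the values of $k(y)$ and $\cB(y,y)$ for the problem posed on $[t,T]$, with $y(r)=\exp\int_t^rm^\cI$. Write $\Delta$ for the Nash value minus the Pareto value. Then
\begin{equation}\label{eq:diff}
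\beta_1\Delta J_1=2\Delta K_{12}(0)\E[\eta_1]\E[y_0]+\Delta K_{11}(0)\E[y_0^2]+\sigma^2\int_0^T\Delta K_{11}\,dt.
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{An Exact Criterion}

\begin{theorem}\label{thm:exact}
Let $T_0>0$. The follower has the comparison property at every horizon $T\le T_0$ if and only if, for every $T\le T_0$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $N(0,\cdot)$ is nonnegative on $[0,T]$ and is not $\mu$-almost everywhere zero;
\item $\Psi(s,t)\ge0$ whenever $0<s<t\le T$.
\end{enumerate}
Moreover, the comparison property at one horizon $T$ implies \textup{(a)} and \textup{(b)} for that $T$.
\end{theorem}

\subsection{Explicit Conditions and Their Sharpness}

Let $B^-=\max\{-B,0\}$. The decisive inequality is
\begin{equation}\label{eq:star}\tag{$\star$}
|G_1|\,(\pi-B^-)\le(1-F_1)\,|C_1|,\qquad\text{equivalently}\qquad(q-C\lambda)\pi\le qB^-.
\end{equation}
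It bounds the leaders' weight in the follower's cost by their weight in the follower's dynamics. A negative mean field drift relaxes the bound. We also use two conditions on the terminal cost, of which the first is automatic when $\bar Q_1=0$:
\begin{enumerate}[label=(T\arabic*)]
\item $\bar F\ge F$ and $\beta_1\bar Q_1f\le\pi$;
\item $\bar F\ge\frac12$ and $B\le-\max\{\pi,2\bar F\bar p\}$.
\end{enumerate}

\begin{theorem}\label{thm:suff}
The follower has the comparison property at horizon $T$ in each of the following cases:
\begin{enumerate}[label=\textup{(\Roman*)}]
\item $F\ge0$, $q\le C\Lambda(T)$ and $Bf\le F\Lambda(T)$;
\item $B\le0$, $F\ge\frac12$, \eqref{eq:star} holds, and \textup{(T1)} or \textup{(T2)} holds.
\end{enumerate}
For given leaders, the threshold rule also holds if
\begin{enumerate}[label=\textup{(\Roman*)},start=3]
\item $B\le0$, $F,\bar F\ge0$, and the solution $\gamma_*$ of \eqref{eq:gamma} with $m=a+b$ satisfies $\gamma_*\le C$. This bound holds for every $T$ when $\bar q\le C$ and $C(A+a+b)+q\le0$.
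\end{enumerate}
\end{theorem}

In our notation, Condition 4) of \cite[Assumption 4.1]{CNYZ} reads $F,\bar F\ge\frac12$ and $B<-2\max\{\pi,\bar p\}$. It implies (T2), and (T2) implies \eqref{eq:star}, so it is a special case of (II). Condition 5) there requires $C>0$ and $\bar q\le C$, together with either 5a) $C(A+a+b)+q\le0$ or 5b) a bound on $T$ designed to keep $C-\gamma_*$ positive. Case (III) uses this idea of \cite{CNYZ} but adds sign restrictions on $B,F,\bar F$. Proposition \ref{prop:counter} shows that some additional restriction is necessary. Case (I) has no counterpart in \cite{CNYZ}; since $\Lambda>\lambda$, it applies for every $T$ when $F\ge0$, $q\le C\lambda$ and $Bf\le F\lambda$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[label=\arabic*)]
\item Suppose that \textup{(T1)} holds, that $Bf\le F\lambda$, and that $F\ge\frac12$ or $B\ge0$. Then the follower has the comparison property at every horizon if and only if \eqref{eq:star} holds.
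\item If $B<0\le F$ and \eqref{eq:star} fails, then for every sufficiently large $T$ the threshold rule fails for some pair of leaders with constant coefficients.
\item If $C=0<q$, the comparison property at any one horizon forces $F\ge\frac12$.
\end{enumerate}
\end{theorem}

In particular, for $B<0$, $F\ge\frac12$ and (T1), inequality \eqref{eq:star} is the exact condition already within Model $\mathbf b_0$ of \cite{CNYZ}.

\section{Numerical Examples}\label{sec:examples}

\subsection{Range of the Threshold Rule}

Let $A=0$, $E_1=R_1=1$, $Q_1=4$, $F=\frac12$, $\bar Q_1=0$, $q>0$ and $B\le0$. If $C=0$, the hypotheses of \cite{CNYZ} confine $B$ to $(-\sqrt8,-\sqrt{8/3})$. By Theorem \ref{thm:sharp}, the comparison property holds at every horizon exactly when $B\le-1$. If instead $B=-\frac12$, it holds at every horizon exactly when $C/q\ge(\sqrt{33}-3)/8$.

The follower in \cite[Section 5.1]{CNYZ} has $A=-1.2$, $B=F=0.2$, $C=q=0.1$ and $p=0.8$. It violates Condition 4), so its treatment there rests on Condition 5). Here $\lambda=1.1+\sqrt{2.01}>2.5$, so (I) holds for every $T$. The threshold rule observed numerically there is therefore valid, and it remains so for all horizons and all admissible leaders.

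\subsection{Failure under Condition 5)}

\begin{proposition}\label{prop:counter}
Let $T=5$, $n=2$, $\eta=(1,1)$, and
\begin{gather*}
a=-1,\quad b=G=0,\quad D=R=\bar Q=1,\quad Q=3,\quad\bar G=-\tfrac12,\\
A_1=B_1=G_1=\bar Q_1=0,\quad C_1=E_1=R_1=1,\quad Q_1=\tfrac12,\quad F_1=-1.
\end{gather*}
All hypotheses of Statement 1) of \cite[Theorem 4.2]{CNYZ} hold, with Condition 5a). Nevertheless $J_1^\cN-J_1^\cP\to-\infty$ as $\E[\eta_1]\to+\infty$, contrary to that statement.
\end{proposition}

The proof is in Appendix \ref{app:counter}. Under Condition 5), the argument in \cite[Appendix C]{CNYZ} modifies the follower's feedback, recomputes the mean field, and takes the resulting cost as an upper bound for the equilibrium cost. An equilibrium control is optimal only against a fixed mean field, however, and a joint deviation can lower the cost; see \cite{CGT}.

\section{Conclusion}\label{sec:conclusion}

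For scalar models with symmetric leaders, one-way influence and the sign conditions of Assumption \ref{ass:sign}, we characterized the followers for which the threshold rule holds against all leaders. On the range of Theorem \ref{thm:sharp}, the characterization for all horizons is the inequality \eqref{eq:star}. In general, one must check the signs of \eqref{eq:N} and \eqref{eq:Psi}. We have not treated asymmetric leaders, vector states, or feedback from the followers to the leaders.

\begin{appendices}

\section{Proofs in Section \ref{sec:sol}}\label{app:sol}

We repeatedly use the following consequence of variation of constants. If $-\varphi'=c\varphi+j$ with source $j\ge0$ and $\varphi(T)\ge0$, then $\varphi\ge0$. If also $\varphi(T)>0$, or $j>0$ on $[0,T)$, then $\varphi>0$ on $[0,T)$. In backward stochastic equations, $\doteq$ denotes equality up to the differential of a square-integrable martingale.

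\subsection{Proof of Theorem \ref{thm:follower}}

Given $(y,z)$, the follower's problem is strictly convex. Hence $v_1$ is optimal if and only if $E_1v_1=-\vartheta$, where
\[
-d\vartheta\doteq\big(A\vartheta+\beta_1Q_1(x_1-Fz-G_1y)\big)dt,\qquad\vartheta(T)=\beta_1\bar Q_1(x_1-\bar Fz-\bar G_1y)(T).
\]
Put $\zeta=\E[\vartheta\mid\mathcal F^0_t]$. In equilibrium, $(z,\zeta)$ solves \eqref{eq:det} with $z_0=\E[\eta_1]$ and a martingale term in the second line. The pair $(x_1-z,\vartheta-\zeta)$ solves the optimality system of a standard regulator driven by $(\eta_1-z_0,W_1)$. It is therefore unique, centred, independent of $\mathcal F^0$, and unaffected by the leaders. Conversely, the sum of solutions of these two systems is an equilibrium. It follows also that
\begin{equation}\label{eq:split}
\beta_1J_1=\text{const}+\E\big[\text{right-hand side of \eqref{eq:form}}\big],
\end{equation}
with a constant that does not depend on the leaders.

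By \eqref{eq:Pi}, the substitution $\xi=\zeta-\Pi z$ turns the system for $(z,\zeta)$ into
\begin{equation}\label{eq:xi}
-d\xi\doteq\big((A-\Pi)\xi+uy\big)dt,\quad\xi(T)=\bar qy(T),\qquad z'=(A+B-\Pi)z+Cy-\xi.
\end{equation}
This system is decoupled and uniquely solvable. When $y$ has drift $my$, its solution is $\xi=\gamma y$. \qed

\subsection{Proof of Theorem \ref{thm:leaders}}

Each leader's cost is strictly convex in its own control, so first-order conditions characterize Nash equilibria. The state propagator from $t$ to $r$ is $e^{\int_t^ra}e^{b(r-t)\bM}$. Leader $i$'s condition involves the $(i,i)$ entry of its product with $I-G\bM$ or $I-\bar G\bM$. Every function $\varphi$ satisfies $\varphi(\bM)_{ii}=n^{-1}\sum_l\varphi(\omega_l)$. The conditions therefore read $D\mathbf v=-\beta n^{-1}\sum_l\mathbf p_l$, where
\begin{align*}
-d\mathbf p_l&\doteq\big((a+b\omega_l)\mathbf p_l+Q(1-G\omega_l)(I-G\bM)\bx\big)dt,\\
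\mathbf p_l(T)&=\bar Q(1-\bar G\omega_l)(I-\bar G\bM)\bx(T).
\end{align*}
This system splits along an orthogonal eigenbasis of $\bM$. Let $X,p_l$ be the components along an eigenvector with eigenvalue $\omega$. With $\Gamma=n^{-1}\sum_l\Gamma_l$, consider
\begin{equation}\label{eq:Gl}
\begin{aligned}
-\Gamma_l'&=(2a+b\omega+b\omega_l-\beta\Gamma)\Gamma_l+Q(1-G\omega_l)(1-G\omega),\\
\Gamma_l(T)&=\bar Q(1-\bar G\omega_l)(1-\bar G\omega).
\end{aligned}
\end{equation}
The sources are positive, so $\Gamma_l>0$ before $T$ as long as the solution exists. Dropping $-\beta\Gamma\Gamma_l$ then gives a linear upper bound, so the solution exists on $[0,T]$. The differences $r_l=p_l-\Gamma_lX$ satisfy
\[
-dr_l\doteq\Big((a+b\omega_l)r_l-\beta\Gamma_l\,n^{-1}\sum_jr_j\Big)dt,\qquad r_l(T)=0,
\]
and hence vanish. Conversely, $p_l=\Gamma_lX$ gives a solution. This proves existence and uniqueness.

The process $y$ corresponds to the eigenvector $(1,\dots,1)$ and $\omega=1$. Averaging \eqref{eq:Gl} and using $\sum_l\omega_l=0$, we obtain $m^\cN=a+b-\beta\Gamma^\cN$, where
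\[
-(\Gamma^\cN)'=2(a+b)\Gamma^\cN-\beta(\Gamma^\cN)^2+Q(1-G)-b\Theta,\qquad\Gamma^\cN(T)=\bar Q(1-\bar G),
\]
and $\Theta=n^{-1}\sum_l(1-\omega_l)\Gamma_l>0$ on $[0,T)$. The Pareto problem splits into scalar regulators in the same basis. It gives $m^\cP=a+b-\beta\Gamma^\cP$, where $\Gamma^\cP\ge0$ and
\[
-(\Gamma^\cP)'=2(a+b)\Gamma^\cP-\beta(\Gamma^\cP)^2+Q(1-G)^2,\qquad\Gamma^\cP(T)=\bar Q(1-\bar G)^2.
\]
Thus $d=\Gamma^\cP-\Gamma^\cN$ solves
\begin{equation}\label{eq:d}
-d'=(m^\cN+m^\cP)d-QG(1-G)+b\Theta,\qquad d(T)=-\bar Q\bar G(1-\bar G).
\end{equation}
Assumption \ref{ass:sign} gives $\chi d>0$ on $[0,T)$. \qed

\section{Proofs in Section \ref{sec:compare}}\label{app:compare}

\subsection{Proof of Theorem \ref{thm:cost}}

\emph{The linear term.} Differentiating $Kz^2$ along \eqref{eq:xi} gives
\[
\mathcal J=K(0)z_0^2+\int_0^T\big(2z(wy+h\xi)+\xi^2+gy^2\big)dt+\big(2\bar f\bar qzy+\bar gy^2\big)(T).
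\]
Here $\xi(r)=\int_{[r,T]}\Phi(r,t)\tu(t)y(t)\,\mu(dt)$ does not depend on $z_0$, and the part of $z(t)$ proportional to $z_0$ is $z_0e^{Bt}\Phi(0,t)$. Fubini's theorem gives the formula for $k$.

\emph{The quadratic term.} For $0<t<T$, let $(z^t,\zeta^t)$ solve \eqref{eq:det} with $z_0=0$ and $y=0$, except for a jump of $(C,-q)$ at time $t$. For $t=T$, impose instead $\zeta(T)=\bar pz(T)+\bar q$. The solution of \eqref{eq:det} with $z_0=0$ is $\int(z^t,\zeta^t)y(t)\,\mu(dt)$. So $\cB$ has the stated form, with kernel
\[
\mathcal K(s,t)=\int_0^T(fpz^sz^t+\zeta^s\zeta^t)\,dr+\bar f\bar pz^s(T)z^t(T)+fqz^t(s)+fqz^s(t),\qquad s<t,
\]
where the last coefficient $fq$ becomes $\bar f\bar q$ if $t=T$.

Before time $t$, the pair $(z^t,\zeta^t)$ is a multiple of $(Z,-\Lambda Z)$, and $\zeta^t-\Pi z^t=\tu(t)\Phi(\cdot,t)$. Since $u+\ell=CS$, it follows that
\[
z^t(s)=-\frac{\tu(t)\Phi(s,t)}{S(s)},\qquad z^s(s-)=-\frac uS(s),\qquad z^s(s+)=\frac\ell S(s).
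\]
The interval $[0,s)$ contributes $\hat K(s)z^s(s-)z^t(s)$ to $\mathcal K$, where $\hat K=Z^{-2}\int_0^\cdot(fp+\Lambda^2)Z^2$. From $(\Lambda Z^2)'=(p+B\Lambda+\Lambda^2)Z^2$ we get $\hat K=f\Lambda+\hat H$. On $(s,T]$, the pair $(z^s,\zeta^s)$ is an unforced solution. By the formula for the linear term on $[s,T]$, this interval, the terminal term and the last term of $\mathcal K$ together contribute
\[
z^s(s+)\big(K(s)z^t(s)+\Phi(s,t)N(s,t)\big).
\]
Adding $fqz^t(s)$, we obtain
\[
\mathcal K(s,t)=\frac{\Phi(s,t)}{S(s)}\Big[\ell(s)N(s,t)+\tu(t)\Big(\frac{u\hat K-\ell K}{S}(s)-fq\Big)\Big].
\]
The bracket equals $\Psi(s,t)$, because $u\Lambda-\ell\Pi=qS$. This proves 1).

\emph{The stochastic cost.} For $m=m^\cI$ and $\gamma$ as in \eqref{eq:gamma}, let
\begin{align}
-K_{12}'&=(A+B+m-\Pi)K_{12}+CK+h\gamma+fq,&K_{12}(T)&=\bar f\bar q,\label{eq:K12}\\
-K_{11}'&=2mK_{11}+2(C-\gamma)K_{12}+\gamma^2+g,&K_{11}(T)&=\bar g.\label{eq:K11}
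\end{align}
Along $y'=my$ and $\zeta=\Pi z+\gamma y$, the derivative of $Kz^2+2K_{12}zy+K_{11}y^2$ is minus the integrand of \eqref{eq:form}. These are therefore the functions in 2). With noise, It\^o's formula adds $\sigma^2K_{11}$, and \eqref{eq:split} gives \eqref{eq:diff}. \qed

\medskip
By \eqref{eq:diff}, the threshold rule holds whenever
\begin{equation}\label{eq:goal}
\chi\Delta K_{12}(0)>0\qquad\text{and}\qquad\chi\Delta K_{11}>0\ \text{ on }[0,T),
\end{equation}
with $L=\big(\Delta K_{11}(0)\E[y_0^2]+\sigma^2\int_0^T\Delta K_{11}\big)/\big(2\Delta K_{12}(0)\big)$. Conversely, the rule for aligned leaders with $y_0=1$ and $\sigma=0$ forces
\begin{equation}\label{eq:nec}
k(y^\cN-y^\cP)>0,\qquad\cB(y^\cN+y^\cP,\,y^\cN-y^\cP)>0,
\end{equation}
where $y^\cI(t)=\exp\int_0^tm^\cI$.

\subsection{Proof of Theorem \ref{thm:exact}}

\emph{Sufficiency.} By Theorem \ref{thm:leaders}, $\delta=\chi(y^\cN-y^\cP)$ is positive on $(0,T]$. Condition (a) gives $\chi\Delta K_{12}(0)=k(\delta)>0$. By (b), $\cB$ is nonnegative on pairs of nonnegative functions, so
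\[
\chi\Delta K_{11}(0)=\cB(y^\cN+y^\cP,\delta)\ge\cB(\delta,\delta)=\mathcal J(0,\delta).
\]
The integrand in \eqref{eq:form} equals $(f/p)(pz+qy)^2+\zeta^2$. Thus $\mathcal J(0,\delta)=0$ would give $\zeta=0$, $pz+q\delta=0$ and $z'=(A+B)z+C\delta$ with $z(0)=0$. If $C>0$, then $z>0$ on $(0,T]$, a contradiction. If $C=0$, then $z=0$ and hence $q=\bar q=0$, which is excluded. So $\chi\Delta K_{11}(0)>0$. The same argument on $[t,T]$, using (b) at horizon $T-t$, completes \eqref{eq:goal}.

\emph{Necessity.} Let $y$ be any positive $C^1$ function. Take two leaders with $a=y'/y$, $b=G=0$, $Q=\bar Q=1$ and $\bar G=-\frac12$, and let $\beta\downarrow0$. Then $y^\cN,y^\cP\to y/y(0)$ uniformly. Also $y^\cN/y^\cP=\exp(\beta\int_0^\cdot d)$, and \eqref{eq:d} gives $d\to\frac34y(T)^2/y^2$ uniformly. Dividing \eqref{eq:nec} by $\beta$ and passing to the limit, we get
\[
k(yI_y)\ge0,\qquad\cB(y,yI_y)\ge0,\qquad\text{where }I_y(t)=\int_0^ty^{-2}.
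\]
Fix $r\in(0,T)$. Choose $C^1$ functions $0<y_j\le y$ that agree with $y$ outside $(r,r+1/j)$ and satisfy $I_{y_j}(T)\to\infty$. Then $y_j\to y$ and $I_{y_j}/I_{y_j}(T)\to\mathbf 1_{(r,T]}$ pointwise and boundedly. Hence
\[
k(y\mathbf 1_{(r,T]})\ge0,\qquad\cB(y,y\mathbf 1_{(r,T]})\ge0.
\]
By uniform approximation, these inequalities hold for all continuous $y\ge0$. Take $y=\varphi_0+\epsilon\varphi_1$, with continuous $\varphi_0,\varphi_1\ge0$ supported in $[0,r)$ and $(r,T]$ respectively. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $k(\varphi_1)\ge0$ and $\cB(\varphi_0,\varphi_1)\ge0$. Concentrating $\varphi_0$ at $s$ and $\varphi_1$ at $t$ yields $N(0,t)\ge0$ and $\Psi(s,t)\ge0$; for $t=T$, keep $\varphi_1\le\varphi_1(T)=1$. Finally, $k\ne0$ by \eqref{eq:nec}. \qed

\subsection{Identities for the Kernel}

\begin{lemma}\label{lem:id}
Let $\hat N(s,t)=N(s,t)-\tu(t)H(s)/S(s)$ and $\mathfrak d=(q-C\lambda)(C\pi+q)$. For $0<s\le t\le T$,
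\begin{align}
\Psi(s,t)&=\tu(t)\frac{u\hat H}{S}(s)+\ell(s)\hat N(s,t),\label{eq:id1}\\
\hat N(s,t)&=\tu(t)\int_s^te^{B(r-s)}\frac{\Pi Y}{S}\,dr+e^{B(t-s)}\hat N(t,t),\label{eq:id2}\\
\hat N(t,t)&=fu+\frac{\ell H}S\quad(t<T),\qquad\hat N(T,T)=\bar q\,\frac{\bar f\Lambda+f\bar p}{S}(T).\label{eq:id3}
\end{align}
Wherever $\ell(s)\ne0$,
\begin{equation}\label{eq:id4}
(\partial_s+B)\frac{\Psi(s,t)}{\ell(s)}=\tu(t)\,\frac{q\ell Y+\mathfrak d\hat H}{\ell^2}(s).
\end{equation}
\end{lemma}

\begin{proof}
Identities \eqref{eq:id1} and \eqref{eq:id3} follow from the definitions, using $w=fu+CH$ on $[0,T)$, $u+\ell=CS$ and $H(T)=\bar p(\bar f-f)$. Next,
\begin{gather*}
S'=S(\Pi-\Lambda-2A-B),\qquad \hat H'=-2(A+B+\Lambda)\hat H+\Lambda Y,\\
H'=-2(A+B-\Pi)H-\Pi(F\Pi+Bf).
\end{gather*}
Therefore
\[
(\partial_s+B)\frac HS=H-\frac{\Pi(F\Pi+Bf)}S,\qquad(\partial_s+B)\frac{\hat H}S=-\hat H+\frac{\Lambda Y}S.
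\]
Since $(\partial_s+B)N=-\tu(t)h$ and $h+H=F\Pi$, we get $(\partial_s+B)\hat N=-\tu(t)\Pi Y/S$. This is \eqref{eq:id2}.

For \eqref{eq:id4}, write $\Psi/\ell=\big(\hat N-\tu(t)\hat H/S\big)+\tu(t)C\hat H/\ell$. Applying $\partial_s+B$ gives $\tu(t)$ times
\[
(\hat H-Y)+\frac{C\Lambda Y}{\ell}-\frac{C\ell(\pi-\lambda+2\Lambda)+C^2\Lambda'}{\ell^2}\hat H.
\]
Now use $C\Lambda=\ell+q$ and $\ell^2-C\ell(\pi-\lambda+2\Lambda)-C^2\Lambda'=\mathfrak d$.
\end{proof}

As $s\downarrow0$, we have
\begin{equation}\label{eq:small}
\Lambda(s)=1/s+O(1),\qquad S(s)=1/s+O(1),\qquad\hat H(s)=F/s+O(1).
\end{equation}
We shall also use the operator $\cL\varphi=-\varphi'-2(A+B-\Pi)\varphi$. Put $\theta=-B$, so that $2(A+B)=\pi-\lambda-\theta$. Then
\begin{gather*}
\cL K=fp+\Pi^2,\qquad\cL1=2\Pi-\pi+\lambda+\theta,\\
\cL\Pi=\Pi^2+\theta\Pi+p,\qquad\cL(\Pi^2)=(\pi-\lambda+\theta)\Pi^2+2p\Pi.
\end{gather*}
Consequently,
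\begin{align}
\cL h&=Fp+\theta\Pi,\label{eq:L1}\\
\cL(K-2f\Pi+f\theta)&=(F-f)\Pi^2+f(\theta-\pi)(\theta+\lambda),\label{eq:L2}\\
\cL(K-f\Pi^2/\pi)&=(f\lambda/\pi)(\pi-\Pi)^2+(F-f\theta/\pi)\Pi^2.\label{eq:L3}
\end{align}
Since $h(T)=\bar F\bar p$, \eqref{eq:L1} shows that $h\ge0$ whenever $B\le0$ and $F,\bar F\ge0$.

\subsection{Proof of Theorem \ref{thm:suff}}

Conditions (I) and (II) pass to shorter horizons. In these two cases it is thus enough to verify (a) and (b) of Theorem \ref{thm:exact} at horizon $T$.

\subsubsection*{Case (I)}

On $(0,T]$ we have $\ell,Y\ge0$, and so $\hat H\ge0$. Since $K\ge0$, we have $H\ge-f\Pi$. Also $\ell\Pi\le C\Pi\Lambda\le uS$. By \eqref{eq:id3}, $\hat N(t,t)\ge0$. Then \eqref{eq:id2} and \eqref{eq:id1} give $\hat N\ge0$ and $\Psi\ge0$, and $N(0,t)=\hat N(0+,t)\ge0$.

If $C>0$, then $N(0,t)\to w(0)>0$ as $t\downarrow0$. If $C=0$, then $q=0<\bar q$, and $N(0,T)\ge e^{BT}\hat N(T,T)>0$. This proves (a) and (b).

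\subsubsection*{Case (II)}

If $q\le C\lambda$, Case (I) applies. So assume $q>C\lambda$. Then $\mathfrak d>0$ and $Y,\hat H,h\ge0$. Hence $N\ge0$, and $N(0,t)>0$ for $t<T$, which is (a). We prove (b) in three steps. Recall that $F\ge f$.

\medskip\noindent\underline{\textit{Step 1: a lower bound for $\hat H$.}}
Let $\varrho=1$ if $\theta\ge\pi$, and $\varrho=q/(C\pi+q)$ otherwise. In both cases
\[
\varsigma:=\lambda-\varrho(\pi+\lambda-\theta)\ge0;
\]
in the second case this is exactly \eqref{eq:star}. With $X=\hat H-\varrho Y$, direct differentiation gives
\[
Z^{-2}(Z^2X)'=Y\big((1-\varrho)(\Lambda-\lambda)+\varsigma\big)+\varrho(\Lambda-\lambda)(F\pi-f\theta).
\]
If $\theta<\pi$, both terms are nonnegative. If $\theta\ge\pi$, then $\varsigma=\theta-\pi$ and $Y\ge f(\Lambda-\lambda)$, so their sum is at least $(\Lambda-\lambda)(F-f)\pi\ge0$. Since $Z^2X\to0$ at time $0$, we conclude that
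\begin{equation}\label{eq:lower}
\hat H\ge\varrho Y\ge\varrho f(\Lambda+\theta).
\end{equation}

\noindent\underline{\textit{Step 2: $\Psi(t,t)\ge0$ whenever $\ell(t)<0$.}}
Put $r=-\ell/u\in(0,1]$. By \eqref{eq:id1} and \eqref{eq:id3}, it suffices to show
\begin{equation}\label{eq:diag}
\hat H+r^2H\ge frS\quad\text{if }t<T,\qquad\hat H\ge r(\bar f\Lambda+f\bar p)\quad\text{if }t=T.
\end{equation}

Suppose first that $\theta\ge\pi$. Either terminal condition implies
\[
\bar f\le\tfrac12,\qquad\bar p\le\theta,\qquad\bar p(2f-\bar f)\le f\theta.
\]
Under (T1), this follows from $\bar f\le f$, $f\bar p\le\bar f\pi$ and $\bar f(2f-\bar f)\le f^2$. Under (T2), it follows from $2\bar F\ge1$ and $2f-\bar f\le2f\bar F$. Thus $\Pi\le\theta$, and \eqref{eq:L2} gives $H\ge f(\Pi-\theta)$. With \eqref{eq:lower},
\[
\hat H+r^2H-frS\ge f(1-r)\big(\Lambda+(1+r)\theta-r\Pi\big)\ge0.
\]
Moreover $\hat H\ge F\Lambda+f\theta\ge\bar f\Lambda+f\bar p$. This proves \eqref{eq:diag}.

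Suppose next that $\theta<\pi$. Then (T1) holds, so $\Pi\le\pi$ and $K(T)\ge f\bar p^2/\pi$. By \eqref{eq:L3}, $H\ge-f\Pi(\pi-\Pi)/\pi$. We have $|\ell|\le q$, and $|\ell|\pi\le(q-C\lambda)\pi\le q\theta$ by \eqref{eq:star}. Therefore
\[
\varrho(\Lambda+\theta)\ge\frac{|\ell|(\Lambda+\pi)}{C\pi+q}=rS+r^2(\pi-\Pi)\frac{C\Pi+q}{C\pi+q}\ge rS+r^2(\pi-\Pi)\frac\Pi\pi.
\]
With \eqref{eq:lower}, this gives the first inequality in \eqref{eq:diag}. It also gives $\hat H\ge frS$, which implies the second because $\bar f\le f$.

\medskip\noindent\underline{\textit{Step 3: the sign of $\Psi(s,t)$ for $s<t$.}}
Recall that $\ell$ is nonincreasing. If $\ell(s)=0$, then $\Psi(s,t)\ge0$ by \eqref{eq:id1}.

If $\ell(s)>0$, then $C>0$ and the right side of \eqref{eq:id4} is nonnegative on $(0,s]$. By \eqref{eq:Psi} and \eqref{eq:small}, $\Psi(\cdot,t)/\ell$ tends to $N(0,t)\ge0$ at time $0$. Hence $\Psi(s,t)\ge0$.

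If $\ell(s)<0$, then $0<-\ell\le q-C\lambda$ on $[s,t]$. There \eqref{eq:lower} gives
\[
q\ell Y+\mathfrak d\hat H\ge(q-C\lambda)\big((C\pi+q)\hat H-qY\big)\ge0.
\]
By \eqref{eq:id4} and Step 2, $e^{Bs}\Psi(s,t)/\ell(s)\le e^{Bt}\Psi(t,t)/\ell(t)\le0$. Hence again $\Psi(s,t)\ge0$.

\subsubsection*{Case (III)}

Label the two games by $+$ and $-$ so that $m^-<m^+\le a+b$ on $[0,T)$. By \eqref{eq:gamma}, $0<\gamma^-\le\gamma^+\le\gamma_*\le C$ on $[0,T)$. Since $h\ge0$, \eqref{eq:K12} gives $K_{12}^+>K_{12}^->0$ there, and \eqref{eq:K11} gives $K_{11}^->0$. In either game,
\[
-(\gamma-K_{12})'=(A+B+m-\Pi)(\gamma-K_{12})-B\gamma+h(C-\gamma)+Fq,
\]
with terminal value $\bar F\bar q\ge0$. Hence $\gamma\ge K_{12}$. The difference $V=K_{11}^+-K_{11}^-$ vanishes at $T$ and satisfies
\begin{align*}
-V'={}&2m^+V+2(m^+-m^-)K_{11}^-+2(C-\gamma^+)(K_{12}^+-K_{12}^-)\\
&+(\gamma^+-\gamma^-)(\gamma^++\gamma^--2K_{12}^-).
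\end{align*}
The source is positive on $[0,T)$, so \eqref{eq:goal} holds. The last assertion of (III) follows from
\[
-(C-\gamma_*)'=(A+a+b-\Pi)(C-\gamma_*)-C(A+a+b)-q.\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:sharp}}

\emph{Statement 2).} The failure of \eqref{eq:star} gives $q>0$ and $0<\theta<\pi$. Put
\[
\rho=\pi-A=A+B+\lambda=(\pi+\lambda-\theta)/2>0.
\]
As functions of $T-t$, both $\Pi$ and $K$ are independent of $T$. The first tends to $\pi$ exponentially, and the second is bounded because $A+B-\pi<0$. As $s\to\infty$, we have $Y(s)\to Y_\infty=F\lambda+f\theta>0$ and $\hat H(s)\to\lambda Y_\infty/(2\rho)$. By Lemma \ref{lem:id} and \eqref{eq:small}, the quantities $\Psi(s,t)/S(s)$ and $e^{\rho(t-s)}\Phi(s,t)$ are bounded uniformly in $s,t,T$. The constant $c_T$ is also bounded, since $c_T=(\hat K(T)+\bar f\bar p)z^2+2\bar f\bar qz+\bar g$ with $z=-\bar q/S(T)$.

Fix $s$ and $T-t$, so that $\tu(t)$ is fixed, and let $T\to\infty$. Then $\Psi(s,t)\to\tu(t)\Psi_\infty(s)$, where
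\[
\Psi_\infty(s)=\frac{(C\pi+q)\hat H(s)}{\pi+\Lambda(s)}+\ell(s)\int_s^\infty e^{-\theta(r-s)}\frac{\pi Y}{\pi+\Lambda}\,dr.
\]
Furthermore,
\[
\lim_{s\to\infty}\Psi_\infty(s)=\frac{Y_\infty}{\pi+\lambda}\Big(\frac{(C\pi+q)\lambda}{2\rho}+\frac{(C\lambda-q)\pi}{\theta}\Big)=\frac{Y_\infty\big(q\theta-(q-C\lambda)\pi\big)}{2\rho\theta}<0.
\]
So for some $\nu>\rho$ close to $\rho$,
\[
I_\nu:=\int_0^\infty e^{-(\nu-\rho)s}\frac{\Psi_\infty(s)}{\pi+\Lambda(s)}\,ds<0.
\]
Take $y(t)=e^{-\nu t}$ and $\tilde y(t)=\sinh\nu t$. All terms of $\cB(y,\tilde y)$ are $O(T^2)$, except the one containing $y(s)\tilde y(t)$ with $s<t$. In that term,
\[
2e^{(\rho-\nu)T}\Phi(s,t)y(s)\tilde y(t)=e^{-(\nu-\rho)(s+T-t)}(1-e^{-2\nu t})\exp\int_s^t(\pi-\Pi).
\]
By dominated convergence in the variables $(s,T-t)$, the quantity $e^{(\rho-\nu)T}\cB(y,\tilde y)$ tends to a positive multiple of $I_\nu$. Hence $\cB(y,\tilde y)<0$ for all large $T$.

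Fix such a $T$. Take two leaders with $a=b=G=0$, $\beta=1$, $Q=\nu^2$, $\bar G\in(-1,0)$ and $\bar Q=\nu/(1-\bar G)^2$. Then $\Gamma^\cP\equiv\nu$, so $y^\cP=y$. The Riccati equation for $\Gamma^\cN$ gives $(y^\cN)''=\nu^2y^\cN$. Hence $y^\cN=y+c\tilde y$, where $c>0$ and $c\to0$ as $\bar G\uparrow0$. For small $|\bar G|$,
\[
\cB(y^\cN+y^\cP,y^\cN-y^\cP)=2c\,\cB(y,\tilde y)+c^2\cB(\tilde y,\tilde y)<0,
\]
which violates \eqref{eq:nec}.

\medskip\emph{Statement 1).} If $B<0$, sufficiency is Case (II) and necessity is Statement 2). Let $B\ge0$. Then $F\ge0$ and $Y\ge0$, and \eqref{eq:star} reads $q\le C\lambda$. Sufficiency is Case (I).

If $q>C\lambda$, fix $s$ with $\ell(s)<0$ and let $T>s$. By (T1), $H(T)\le0$, so $\ell(T)H(T)\ge0$. Lemma \ref{lem:id} then gives
\[
\lim_{t\uparrow T}\frac{\Psi(s,t)}{u(t)}\le\frac{u\hat H}S(s)+\ell(s)\Big(fe^{B(T-s)}+\int_s^T\frac{\Pi Y}S\,dr\Big).
\]
If $B=F=0$, then $\hat H=0$ and the right side is negative. Otherwise the bracket tends to infinity with $T$, while the first term stays bounded. In both cases (b) fails for large $T$.

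\medskip\emph{Statement 3).} By (b) and continuity, $\Psi(s,s)\ge0$ for $0<s<T$. For $C=0$, Lemma \ref{lem:id} and \eqref{eq:small} give
\[
S(s)\Psi(s,s)=q^2(\hat H+H-fS)(s)=q^2(F-f)/s+O(1).
\]
Hence $F\ge f$, that is, $F\ge\frac12$. \qed

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

\emph{The comparison.} Here $A=B=q=0$, $C=p=1$ and $f=2$. With $\tau=T-t$, \eqref{eq:Pi} and \eqref{eq:L1} give $\Pi=\tanh\tau$ and $h=-\frac12\frac{d}{d\tau}(\tau\tanh\tau)$. Therefore
\[
\Phi(0,t)N(0,t)=\frac{(3-T\tanh T)\sinh\tau+\tau\cosh\tau}{2\cosh T}.
\]
Both $y^\cN$ and $y^\cP$ solve $y''=(a^2+\beta Q)y=4y$. By Theorem \ref{thm:leaders}, $y^\cN-y^\cP=c\sinh2t$ with $c>0$. Put $X=\sinh2T-2\sinh T>0$. Elementary integration gives
\[
\int_0^T\sinh\tau\sinh2t\,dt=\frac X3,\qquad\int_0^T\tau\cosh\tau\sinh2t\,dt=\frac{\sinh2T-2T\cosh T}3+\frac{2X}9\le\frac{5X}9.
\]
For $T=5$ it follows that
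\[
\Delta K_{12}(0)\le\frac{cX}{6\cosh T}\Big(\frac{14}3-T\tanh T\Big)<0.
\]
The stated limit now follows from \eqref{eq:diff}.

\medskip\emph{The hypotheses.} In this paragraph, notation and numbering are those of \cite{CNYZ}. The sign conditions and Conditions 1)--3) of Assumption 4.1 are immediate. Condition 5a) holds since $V=\bar V=0$ and $\tilde A=-1$. Assumption 3.1 holds since $B_1=\bar Q_1=0$.

It remains to verify Assumption 2A for both games. Take $\Pi_1=\delta I_5$, $\Pi_2^\cP=I_5$ and $\Pi_2^\cN=(I_5\ \ 0)$. The quadratic form of $\mathbf\Lambda^\cN$ then does not involve $q_\alpha,q_\beta$. Write $x,s,p,r\in\mathbb R^2$ for the pairs of components indexed by $\alpha,\beta$. At $\delta=0$, the form of $\mathbf\Lambda^\cI$ is
\[
3|x|^2+z^2+|s|^2+|p|^2+\zeta^2+|r|^2-(x_\alpha+x_\beta)\zeta+\Omega^\cI,
\]
with $\Omega^\cN=x\cdot r$ and $\Omega^\cP=(x_\alpha+x_\beta)(r_\alpha+r_\beta)$. We have
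\[
|(x_\alpha+x_\beta)\zeta|\le|x|^2+\tfrac12\zeta^2,\qquad|\Omega^\cI|\le\tfrac32|x|^2+\tfrac23|r|^2.
\]
So the form is positive definite in these ten variables, and it stays so for small $\delta>0$. Finally, the only nonzero block of $\Pi_2^\cI\mathbf E^\cI$ is the upper left one, which equals $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$ for $\cN$ and $\left(\begin{smallmatrix}5/4&1\\1&5/4\end{smallmatrix}\right)$ for $\cP$. Both are positive definite, so the terminal inequality of Assumption 2A holds for every $\delta>0$. \qed

\end{appendices}
\end{document}
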